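# The Limits of Cooperative Online Learning in MDPs with a Shared Hidden Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the regret bounds of Lancewicki, Rosenberg and Mansour (2022) for $m$ cooperating agents extend when the agents share randomness that lasts for a whole episode. In each of $K$ episodes, one of $L$ MDPs is drawn, and all agents act in it without being told which one it is. We prove that neither of their bounds for stochastic MDPs extends with polynomial dependence on $L$.

With *fresh* randomness, individual regret $\widetilde\Omega(K^{3/4}/m+\sqrt K)$ is unavoidable, already for two states, two actions, and logarithmic $L$ and horizon. We match this rate for every $m\ge2$, up to factors polynomial in the problem size. Thus about $K^{1/4}$ agents are necessary and sufficient for $\sqrt K$ regret.

With *non-fresh* randomness and $A$ actions, regret stays linear for about $(A/m)^{\log_2L}$ episodes. The gap between the two types of randomness therefore becomes superpolynomial.

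## 1 Introduction

**Table 1.** Individual regret of $m$ agents over $K$ episodes. We omit logarithms, lower order terms, and factors polynomial in the numbers of contexts $L$, states $S$ and actions $A$, and in the horizon $H$. (†) For $mK\le A^{L-2}/4$. (‡) For $K\le\frac12(A/m)^{\log_2L}$.

| Contexts | Randomness | Upper bound | Lower bound | Reference |
|---|---|---|---|---|
| $1$ | fresh | $\sqrt{K/m}$ | $\sqrt{K/m}$ | Lancewicki et al. (2022) |
| $1$ | non-fresh | $\sqrt K$ | $\sqrt K$ | Lancewicki et al. (2022) |
| $L$ | fresh, $m\ge2$ | $K^{3/4}/m+\sqrt K$ | $K^{3/4}/m+\sqrt K$ (†) | Theorems 3.1 and 4.1 |
| $L$ | non-fresh | $K$ (trivial) | $K$ (‡) | Theorem 5.1 |

In cooperative reinforcement learning (RL), several agents act in one unknown environment and pool their observations. Lancewicki et al. (2022) identified two versions of this problem. Under fresh randomness the agents' transitions are independent, and the optimal individual regret is $\widetilde\Theta(\sqrt{H^3SAK/m})$. Under non-fresh randomness, agents at the same state-action pair receive the same outcome. Regret of order $\sqrt K$ is then still attainable, but no team can beat $H\sqrt{SK}$.

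Their motivating examples of shared randomness are weather and traffic. These are common causes that persist: a storm affects many transitions in the same episode. An MDP cannot express this unless the storm is observed as part of the state. We therefore add a hidden *context*, which takes one of $L$ values, is drawn once per episode, and is common to all agents. Given the context, the remaining randomness is fresh or non-fresh as before, so $L=1$ recovers their two models.

We prove three results.

First, under fresh randomness, any regret bound that is polynomial in the problem size must contain a term of order $K^{3/4}/m$. In our construction, a hidden good policy can be detected only from pairs of agents that both make a rare transition, and one extra context masks these pairs.

Second, we give an algorithm showing that the dependence on both $K$ and $m$ is tight. Until the team has about $K^{1/4}$ agents, regret falls as $1/m$. In this range, doubling the team lowers the per-episode regret as much as playing sixteen times more episodes.

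Third, under non-fresh randomness, no team of $o(A)$ agents has regret $\mathrm{poly}(L,S,A,H)\cdot K^{1-\alpha}$ for a constant $\alpha>0$.

### 1.1 Related Work

**Cooperative RL.** The lower bound of Lancewicki et al. (2022) for fresh randomness follows Ito et al. (2020) and simulates the team by one agent playing $mK$ episodes. This argument is unavailable here, because one agent cannot replay a context. Barnea et al. (2026) study cooperative reward-free exploration in ordinary MDPs.

**Latent MDPs.** For $m=1$ our model is a latent MDP. Kwon et al. (2021) showed that finding an $\epsilon$-optimal policy takes $\Omega((SA/L)^L/\epsilon^2)$ episodes. We use a version of their combination lock, which on its own hides nothing from two agents. Kwon et al. (2024) gave an upper bound that is polynomial for each fixed $L$.

Better bounds are known when the context is revealed in hindsight (Kwon et al., 2021) or the contexts are separated (Chen et al., 2024). Guo et al. (2023) use repeated observations of a hidden state, also under a separation condition. Chen et al. (2023) prove a $K^{2/3}$ lower bound for multi-step revealing POMDPs. To our knowledge, the exponent $3/4$ and its dependence on the team size are new.

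**Techniques.** Masking rare collisions by frequent ones is an idea from distribution testing (Valiant, 2011). Parities were used for hardness in MDPs by Abbasi-Yadkori et al. (2013).

Our algorithm combines policy elimination (e.g., Zhang et al., 2022) with the likelihood-based disagreement loop of Kwon et al. (2024), which builds on Liu et al. (2022). The analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008), bases of histories (Kakade et al., 2023), and products of two conditionally independent estimates (e.g., Kausik et al., 2023). It never identifies the contexts, which in general requires $2L-1$ samples per draw (Vandermeulen and Scott, 2019).

## 2 Preliminaries

We have a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial state, and known costs $c_h(s,a)\in[0,1]$. The unknown *model* is $\theta=(w,p^1,\dots,p^L)$. Here $w$ is a distribution on $[L]=\{1,\dots,L\}$, and $p^z_h(\cdot\mid s,a)$, for $h<H$, is the transition function in context $z$.

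A policy maps the agent's own history in the current episode to an action. We write $\Pi$ for the set of these deterministic policies and $V^\pi_\theta$ for the expected total cost of $\pi$.

**Multi-agent interaction.** Before episode $k$, the team picks a policy $\pi^{k,v}\in\Pi$ for each agent $v\in[m]$, possibly at random. This covers randomized policies, which are mixtures of deterministic ones. A context $z^k\sim w$ is then drawn and is never revealed.

- Under *fresh* randomness, the agents' trajectories are drawn independently from $p^{z^k}$.
- Under *non-fresh* randomness, one next state is drawn from $p^{z^k}_h(\cdot\mid s,a)$ for each $(h,s,a)$, independently, and all agents use these draws.

The team sees all $m$ trajectories when the episode ends.

**Regret.** The individual regret is
$$R_K=\max_{v\in[m]}\sum_{k=1}^K\Big(V_\theta^{\pi^{k,v}}-\min_{\pi\in\Pi}V^\pi_\theta\Big).$$
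Our lower bounds hold even for the average over agents. In each hard instance, a fixed sequence of actions is optimal, so the bounds also hold against Markov comparators.

**Additional notations.** The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide poly-logarithmic factors. The Hellinger distance $D$ is defined by $D(P,P')^2=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$.

## 3 Fresh Randomness – Lower Bound

**Theorem 3.1.** *Let $A\ge2$, $L\ge3$, $H\ge2L$ and $mK\le A^{L-2}/4$. For every algorithm, there is a model with two states and fresh randomness on which the expected average regret is*
$$\Omega\Big(H\sqrt K+\frac{HK^{3/4}}{mL^{3/2}}\Big).$$

The conditions hold with $A=2$ and $L,H=O(\log(2mK))$. Every polynomial in $L,S,A,H$ is then poly-logarithmic, so it cannot absorb the term $K^{3/4}/m$.

Suppose the total number of trajectories $T=mK$ is fixed. The agents' regrets then sum to
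$$\widetilde\Omega\big((T/m)^{3/4}+\sqrt{mT}\big)\ \ge\ \widetilde\Omega(T^{3/5}),$$
with the minimum at $m\approx T^{1/5}$. Thus no team size recovers the total regret $\sqrt T$ that is available for $L=1$.

*Proof sketch.* The optimal policy is a secret sequence of actions that opens a lock. One trajectory through the lock says nothing about the secret unless it uses the entire secret. Two trajectories in the same context can be informative.

We let each agent enter the lock with a small probability $\rho$. The secret is then worth about $\rho$ per episode, while two agents enter together with probability about $(m\rho)^2$. We also add a masking context, in which each agent enters with probability $1/(2m)$ and the outcomes are pure noise. The informative pairs become a perturbation of size $(m\rho)^2$ on a background of constant size. Detecting them takes about $(m\rho)^{-4}$ episodes, so we take $\rho\approx K^{-1/4}/m$. The full proof is in Appendix A.1. ∎

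## 4 Fresh Randomness – A Matching Algorithm

Our algorithm, `coop-SPAN`, eliminates policies in phases. Within a phase, the agents sample independently from a small set $\Psi$ of surviving policies. This set grows until all plausible models agree on the value of every survivor. The finite model class $\Theta$ and the parameters $\beta,N_\ell$ are specified in Appendix B.

> **Algorithm 1: `coop-SPAN`**
>
> Set $\Pi_1=\Pi$. For $\ell=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Set $\epsilon_\ell=2^{-\ell}H$, and let $\Psi$ consist of one arbitrary policy from $\Pi_\ell$.
> 2. Play a batch of $N_\ell$ episodes. In each, every agent independently draws a uniform policy from $\Psi$.
> 3. Let $\mathcal C$ contain the models in $\Theta$ whose log-likelihood on this batch is within $\beta$ of the maximum.
> 4. If $V^\pi_{\theta'}-V^\pi_{\theta''}>\epsilon_\ell$ for some $\pi\in\Pi_\ell$ and $\theta',\theta''\in\mathcal C$, add $\pi$ to $\Psi$ and return to step 2.
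> 5. Otherwise, pick any $\hat\theta\in\mathcal C$ and set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:V^\pi_{\hat\theta}\le\min_{\pi'\in\Pi_\ell}V^{\pi'}_{\hat\theta}+2\epsilon_\ell\}$.

**Theorem 4.1.** *Let $m\ge2$, $\delta\in(0,1)$ and $\iota=\ln(2LSAHKm/\delta)$. Under fresh randomness, with probability at least $1-\delta$, `coop-SPAN` has*
$$R_K=O\Big(H^8L^5S^4A^3\iota^2\Big(\sqrt K+\frac{K^{3/4}}m\Big)\Big).$$

For $S=A=2$, $L=\lceil\log_2(4mK)\rceil+2$ and $H=2L$, the two theorems give minimax regret
$$\widetilde\Theta\big(K^{3/4}/m+\sqrt K\big)\qquad\text{for every }m\ge2.$$
The algorithm serves to establish tightness. It is not computationally efficient, and we have not optimized the polynomial.

*Proof sketch.* Suppose the policies in $\Psi$ linearly span a policy $\pi$ in the true model. Consider another model whose law for one team episode is at Hellinger distance $D$ from the true law. We show that it errs on the value of $\pi$ by at most $D+\sqrt D/m$, up to polynomial factors.

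To prove this, we estimate the value of $\pi$ in the current context from a single episode. Where some agent has been, we use the observed transitions, which are correct in every model. Elsewhere we add a correction that is unbiased in the true model. The correction is needed only at rarely visited state-action pairs, so it has size about $1/m$. Multiplying the residuals from two halves of the team tests its bias in the other model.

A volume argument shows that only polynomially many policies can be added before all are spanned. The full proof is in Appendix B. ∎

## 5 Non-fresh Randomness

Theorem 4.1 relies on two halves of the team being independent given the context. Under non-fresh randomness, two agents who take the same action at the same state always see the same outcome. They cannot tell whether it was caused by the context or by noise. No algorithm avoids this difficulty.

**Theorem 5.1.** *Let $L=2^t$ with $t\ge1$, $H\ge2t+2$ and $K\le\frac12(A/m)^{t}$. For every algorithm, there is a model with two states and non-fresh randomness on which the expected average regret is at least $HK/(8L)$.*

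Take $L=A$, $H=2t+2$ and $2\le m=o(A)$. Regret is then linear for about $L^{\log_2(A/m)}$ episodes, which is superpolynomial in the problem size. By Theorem 4.1, the ratio between the non-fresh and fresh minimax regrets is superpolynomial as well. For $L=1$, the leading terms differ by at most $\widetilde O(\sqrt m)$, since each agent can learn alone.

*Proof sketch.* At each of $t$ steps, one secret action has an outcome fixed by a bit of the context, and all other actions have fair coin flips. A last step depends on the parity of the context. The team sees only independent fair bits unless it tries all $t$ secret actions in one episode. An episode covers at most $m^t$ of the $A^t$ possible secrets. The full proof is in Appendix A.2. ∎

## 6 Conclusions and Future Work

A shared hidden context changes the rates of cooperative RL. Under fresh randomness, $K^{3/4}/m+\sqrt K$ is the best rate compatible with polynomial dependence on the problem size. Under non-fresh randomness, teams of $o(A)$ agents have no such rate with an exponent below one.

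Three questions remain. Our $K^{3/4}$ bound requires $mK$ to be at most exponential in $L$, so it does not describe the limit $K\to\infty$ with $L$ and $A$ fixed. We do not know whether quasi-polynomially many episodes suffice for small teams under non-fresh randomness. Finally, the lower bounds also apply to adversarial costs, but our elimination algorithm does not.

## A Lower bounds

All hard instances have an initial state $s_g$ and an absorbing state $s_b$. The first $r\le H/2$ steps are *gates*. At a gate, an agent in $s_g$ either *passes* and stays there, or *falls* to $s_b$. After the last gate, the state never changes. The cost is $1$ in $s_b$ at steps $h>r$, and $0$ otherwise.

The value of a policy is thus $H-r$ times its probability of falling. A deterministic policy matters only through the sequence of actions it takes while in $s_g$. Its trajectory is determined by the policy and the gate, if any, at which it falls.

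### A.1 Fresh randomness

**Construction.** Let $t=L-2$, and fix a *key* $\kappa\in\mathcal A^t$. There are $L$ gates, numbered $0,\dots,t+1$. Actions matter only at gates $1,\dots,t$, so we identify a policy with a word $a\in\mathcal A^t$. An agent that passes gate $0$ is an *entrant*. Set
$$\rho=\frac1{m\sqrt L\,(32K)^{1/4}},\qquad\sigma=\frac1{2m}.$$

There are $t+1$ *lock contexts* $z\in\{0,\dots,t\}$, each of weight $1/(2(t+1))$. In context $z$:

- Gate $0$ is passed with probability $\rho$.
- At a gate $1\le i<z$, every action passes.
- At gate $i=z\ge1$, every action except $\kappa_i$ passes.
- At a gate $z<i\le t$, only $\kappa_i$ passes.
- Gate $t+1$ is passed if and only if $z=0$.

There is also a *masking context* of weight $1/2$. In it, gate $0$ is passed with probability $\sigma$. At gate $i\ge1$, the agent falls with probability $1/(t+2-i)$ whatever its action. An entrant therefore falls at a uniformly random gate in $[t+1]$.

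The *outcome* of an agent is the gate at which it falls. We record the outcome $t+1$ also for an agent that passes all gates.

**Lemma A.1.** *For every word $a$, the map from a lock context to the outcome of an entrant playing $a$ is a bijection from $\{0,\dots,t\}$ onto $[t+1]$. It sends $0$ to $t+1$ if and only if $a=\kappa$.*

*Proof.* Let $i_1<\dots<i_n$ be the positions where $a$ and $\kappa$ differ. Put $i_0=0$ and $i_{n+1}=t+1$. In a context $z\notin\{i_0,\dots,i_n\}$, the outcome is $z$. In context $i_j$, the outcome is $i_{j+1}$. Both claims follow. ∎

So the key passes all gates with probability $\rho/(2(t+1))$, and no other word ever does. Every $a\ne\kappa$ is suboptimal by at least
$$\Delta=\frac{H\rho}{4L}.\tag{1}$$

For $u\in[0,1]$, let $\nu_u$ put mass $1-u$ on $0$ and mass $u/(t+1)$ on each element of $[t+1]$. Define
$$Q=\tfrac12\nu_\sigma^{\otimes m}+\tfrac12\nu_\rho^{\otimes m}.$$
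This law depends neither on the key nor on the agents' words.

**Lemma A.2.** *For every key and every choice of $m$ words, the law $P$ of the $m$ outcomes satisfies $\mathrm{KL}(P\|Q)\le1/(8K)$.*

*Proof.* The masking context contributes exactly $\frac12\nu_\sigma^{\otimes m}$ to $P$. For $E\subseteq[m]$, let $\lambda_E$ be the law of the entrants' outcomes, given that the context is a lock context and the set of entrants is $E$. All lock contexts have the same entry probability, so the context remains uniform under this conditioning. By Lemma A.1, $\lambda_E$ is uniform when $|E|\le1$.

For an outcome vector $o$ with entrant set $E$ of size $n$,
$$P(o)-Q(o)=\tfrac12\rho^n(1-\rho)^{m-n}\big(\lambda_E(o_E)-(t+1)^{-n}\big).$$
This is zero for $n\le1$. Since $(1-\sigma)^m\ge1/2$, we also have $Q(o)\ge\frac14(\sigma/L)^n$. Moreover,
$$\sum_{o_E}\big(\lambda_E(o_E)-(t+1)^{-n}\big)^2\le\sum_{o_E}\lambda_E(o_E)^2\le1.$$
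Put $\xi=2m^2\rho^2L=(8K)^{-1/2}\le1$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(P\|Q)\le\sum_o\frac{(P(o)-Q(o))^2}{Q(o)}\le\sum_{n=2}^m\binom mn\Big(\frac{\rho^2L}\sigma\Big)^n\le\sum_{n\ge2}\frac{\xi^n}{n!}\le\xi^2.\qquad∎$$

*Proof of Theorem 3.1.* Let $F_\kappa$ be the event that some agent chooses the word $\kappa$ in some episode. We run the algorithm in three ways:

1. The *real* run uses the model with key $\kappa$.
2. The *censored* run uses the same model, but an agent that passes all gates is reported as falling at gate $t+1$.
3. The *reference* run draws the outcomes from $Q$, independently in each episode.

The real and censored runs coincide until $\kappa$ is first chosen, so they give $F_\kappa$ the same probability. By Lemma A.2 and the chain rule, the KL divergence of the censored run from the reference run is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

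The reference run does not depend on the key and tries at most $mK\le A^t/4$ words. Hence for some $\kappa$ it gives $F_\kappa$ probability at most $1/4$. For this key, the real run never tries $\kappa$ with probability at least $1/2$. By (1), the expected regret of every agent is at least
$$\frac{K\Delta}2\ge\frac{HK^{3/4}}{20\,mL^{3/2}}.$$

For the term $H\sqrt K$, use one gate and two contexts, giving the remaining contexts weight zero. In context $z\in\{1,2\}$, only action $a_z$ passes. Compare the weights $(\frac12+\epsilon,\frac12-\epsilon)$ and $(\frac12-\epsilon,\frac12+\epsilon)$, with $\epsilon=1/(8\sqrt K)$.

Even if the contexts are revealed after each episode, the KL divergence between the two runs is at most $16K\epsilon^2=1/4$. Their total variation distance is thus at most $1/2$. Averaged over the two models, every agent in every episode picks a suboptimal action with probability at least $1/4$. Each such choice costs at least $2\epsilon(H-1)$. So one of the models has expected average regret at least $(H-1)\sqrt K/16$.

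Taking the harder of the two constructions proves the theorem. ∎

### A.2 Non-fresh randomness

*Proof of Theorem 5.1.* Fix a key $\kappa\in\mathcal A^t$. The context $z$ is uniform on $\{0,1\}^t$, and there are $t+1$ gates. At gate $i\in[t]$, action $\kappa_i$ passes if and only if $z_i=1$. Every other action passes with probability $1/2$. At gate $t+1$, every action passes if $z$ has an even number of zeros, and none passes otherwise.

In a given episode, let $b_{i,a}$ indicate that action $a$ passes gate $i\in[t]$, and let $y$ indicate that the last gate is open. These bits are common to all agents, and the $b_{i,a}$ are independent and fair.

Let $\mathcal A_i$ be the set of $i$-th letters of the agents' words, and call $\mathcal A_1\times\dots\times\mathcal A_t$ the *box* of the episode. The feedback is determined by $y$ and the bits $b_{i,a}$ with $a\in\mathcal A_i$.

Suppose $\kappa$ is outside the box, say $\kappa_j\notin\mathcal A_j$. Flipping $z_j$ then flips $y$ and changes none of the other bits that determine the feedback. Hence all these bits, including $y$, are independent and fair.

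Applied to one word $a\ne\kappa$, this shows that $a$ passes all gates with probability $2^{-t-1}$. The key passes with probability $2^{-t}$. Every other word is therefore suboptimal by at least $H/(4L)$.

Now consider a reference run in which $y$ is always an independent fair bit. It does not depend on $\kappa$, and it can be coupled with the real run until a box containing $\kappa$ is first chosen. Its boxes cover at most $Km^t\le A^t/2$ words in total. So for some key, with probability at least $1/2$ no box contains the key. On that event every agent has regret at least $HK/(4L)$. ∎

## B The `coop-SPAN` algorithm for fresh randomness

**Parameters.** Let $M=\lceil2KH(L+mHS)/\delta\rceil$. Let $\Theta$ contain the models whose weights and transition probabilities are all multiples of $1/M$, so that $\ln|\Theta|\le LHS^2A\ln(M+1)$. Set
$$\beta=\ln\frac{4K|\Theta|}\delta,\qquad J=\big\lceil2H^2SAL^2\log_2(LM)\big\rceil,\qquad B=2LJ,$$
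$$\Gamma=16H^3SAB,\qquad C=2H\sqrt L\,\Gamma,\qquad N_\ell=\Big\lceil3\beta\Big(\Big(\frac{4C}{\epsilon_\ell}\Big)^2+\Big(\frac{4C}{m\epsilon_\ell}\Big)^4\Big)\Big\rceil.$$

**Rounding.** A distribution on $d$ points is within total variation $d/M$ of one whose probabilities are multiples of $1/M$. Round the true model in this way. The runs in the true and rounded models can be coupled to agree, except with probability $K(L+mHS)/M\le\delta/2$. Every value changes by at most $H(L+HS)/M\le1/(2K)$, so regrets change by at most $1$. It therefore suffices to treat $\theta\in\Theta$, with failure probability $\delta/2$.

**Records.** An agent's *record* is the policy it drew from $\Psi$ together with its trajectory. Let $P^\Psi_\theta$ be the law of the $m$ records in one episode. Given the context, the records are independent and identically distributed.

**Spanning.** A history $\tau=(s_1,a_1,\dots,s_h,a_h)$ starts at the initial state, has length $|\tau|=h$, and *ends* at the triple $x(\tau)=(h,s_h,a_h)$. Let $\mathcal T^\pi_x$ be the set of histories that end at $x$ and whose actions agree with $\pi$. Define $f_\tau\in\mathbb R^L$ from the true model by
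$$f_\tau(z)=\prod_{i<h}p^z_i(s_{i+1}\mid s_i,a_i).$$
For $\tau\in\mathcal T_x^\pi$, this is the probability that $\pi$ generates $\tau$ in context $z$. For a set $\Psi$ of policies, let
$$U_x(\Psi)=\bigcup_{\psi\in\Psi}\Big\{\sum_{\tau\in\mathcal T^\psi_x}\varsigma_\tau f_\tau:\ \varsigma_\tau\in\{-1,0,1\}\Big\}.$$
Let $d_x(\Psi)$ be the dimension of the span of $U_x(\Psi)$. Let $\mathrm{vol}_x(\Psi)$ be the largest $d_x(\Psi)$-dimensional volume of a parallelepiped generated by $d_x(\Psi)$ vectors of $U_x(\Psi)$. In dimension zero, set it to $1$.

We say that $\Psi$ *spans* $\pi$ if, for every triple $x$,
$$d_x(\Psi\cup\{\pi\})=d_x(\Psi)\qquad\text{and}\qquad\mathrm{vol}_x(\Psi\cup\{\pi\})\le2\,\mathrm{vol}_x(\Psi).$$
The empty set spans no policy. This notion is used only in the analysis.

### B.1 The good event

**Lemma B.1.** *With probability at least $1-\delta/2$, after every completed batch we have $\theta\in\mathcal C$, and every $\theta'\in\mathcal C$ satisfies $D(P^\Psi_\theta,P^\Psi_{\theta'})^2\le3\beta/N_\ell$.*

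*Proof.* Condition on the past at the start of a batch, and fix $\theta'\in\Theta$. Let $Z$ be the likelihood ratio of $\theta'$ to $\theta$ on the batch, and let $D$ be the distance in the statement. Then
$$\mathbb E Z\le1,\qquad\mathbb E\sqrt Z=(1-D^2/2)^{N_\ell}.$$
By Markov's inequality, $\Pr[Z>e^\beta]\le e^{-\beta}$. If $D^2>3\beta/N_\ell$, then also
$$\Pr[Z\ge e^{-\beta}]\le e^{\beta/2-N_\ell D^2/2}\le e^{-\beta}.$$
Membership of $\theta'$ in $\mathcal C$ implies $Z\ge e^{-\beta}$. Exclusion of $\theta$ implies $Z>e^\beta$ for some $\theta'$. A union bound over $\Theta$ and at most $K$ batches completes the proof. ∎

### B.2 Proof of Theorem 4.1

Assume the good event.

*Phases are short.* Suppose $|\Psi|\le J$ and $\Psi$ spans $\pi$. By Lemma B.1, Lemma B.2 below, and the choice of $N_\ell$, every $\theta'\in\mathcal C$ satisfies
$$|V^\pi_{\theta'}-V^\pi_\theta|\le C\big(D+\sqrt D/m\big)\le\epsilon_\ell/2.$$
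Step 4 therefore cannot select $\pi$. By induction and Lemma B.3, no policy added to $\Psi$ is spanned by its predecessors, and $|\Psi|\le J$ throughout. Hence phase $\ell$ lasts at most $JN_\ell$ episodes.

*Survivors are good.* At step 5, $|V^\pi_{\hat\theta}-V^\pi_\theta|\le\epsilon_\ell$ for every $\pi\in\Pi_\ell$, because $\theta\in\mathcal C$. An optimal policy thus survives, and every policy in $\Pi_{\ell+1}$ is $4\epsilon_\ell$-optimal. So every policy played in phase $\ell$ is $8\epsilon_\ell$-optimal. For $\ell=1$ this holds trivially.

*Summation.* For any $\epsilon>0$,
$$R_K\le8\epsilon K+\sum_{\ell:\,\epsilon_\ell>\epsilon}8\epsilon_\ell JN_\ell=O\Big(\epsilon K+\frac{J\beta C^2}\epsilon+\frac{J\beta C^4}{m^4\epsilon^3}\Big).$$
With $\epsilon=C\big((J\beta/K)^{1/2}+(J\beta/K)^{1/4}/m\big)$, each term is at most $\epsilon K$. Thus
$$R_K=O\Big(C\sqrt{J\beta}\,\big(\sqrt K+K^{3/4}/m\big)\Big).$$
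Finally, $J=O(H^2SAL^2\iota)$, $\beta=O(LHS^2A\iota)$ and $C=O(H^6S^2A^2L^{7/2}\iota)$. ∎

### B.3 Bounding the value error of a spanned policy

**Lemma B.2.** *Let $m\ge2$, and suppose that $\Psi$ spans $\pi$ and $|\Psi|\le J$. For any model $\theta'$ with $L$ contexts, let $D=D(P^\Psi_\theta,P^\Psi_{\theta'})$. Then*
$$|V^\pi_{\theta'}-V^\pi_\theta|\le C\big(D+\sqrt D/m\big).$$

*Proof.* All histories below agree with $\pi$. We write $\tau s'$ for $\tau$ extended by the state $s'$ and the next action of $\pi$. We write $\mathbb E,\mathbb E'$ for expectations under $P=P^\Psi_\theta$ and $P'=P^\Psi_{\theta'}$, and $\mathbb E_z,\mathbb E'_z$ when conditioning on context $z$. Let $g_\tau$ be the functions from Lemma B.4.

**Step 1: an estimator from half of the team.** Let $n=\lfloor m/(4H)\rfloor$, which may be zero. Form disjoint groups of agents: $G_0$ of size $n+1$, and $G_1,\dots,G_{H-1}$ of size $n$ each. These use $Hn+1\le m/2$ agents, and $n+1\ge m/(4H)$.

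For $x=(h,s,a)$ with $h<H$, and $\tau\in\mathcal T^\pi_x$, define:

- $I_x$, the indicator that no agent of $G_h$ visits $x$;
- $\hat p(\cdot\mid x)$, the empirical law of the next state among the agents of $G_h$ who visit $x$, or zero if there are none;
- $\phi_x$, the fraction of $G_0$ that visits $x$;
- $\bar g_\tau$ and $\bar g_{\tau,s'}$, the averages over $G_0$ of $g_\tau$ and of $g_\tau\cdot\mathbb I\{s_{h+1}=s'\}$.

Set $\hat f_\tau=1$ for the history of length one. For $\tau\in\mathcal T^\pi_x$ with $|\tau|<H$, set
$$\hat f_{\tau s'}=\hat f_\tau\,\hat p(s'\mid x)+I_x\,\bar g_{\tau,s'},\qquad Y_\tau=I_x(\hat f_\tau-\bar g_\tau).$$
Writing $c(x)=c_h(s,a)$, define
$$\hat V=\sum_\tau c(x(\tau))\hat f_\tau,\qquad\Lambda=\sum_{|\tau|<H}|Y_\tau|.$$

**Step 2: its bias.** Condition on a context of either model. Let $p$ be its transition function and $\mathbb E_p$ the conditional expectation. For $|\tau|=h$, the variables $\hat f_\tau,\bar g_\tau,\bar g_{\tau,s'}$ are independent of $G_h$. The Markov property and Lemma B.4(i)–(ii) give
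$$\mathbb E_p\hat p(s'\mid x)=(1-\mathbb E_pI_x)\,p(s'\mid x),\qquad\mathbb E_p\bar g_{\tau,s'}=p(s'\mid x)\,\mathbb E_p\bar g_\tau.$$
Consequently,
$$\mathbb E_p\hat f_{\tau s'}=p(s'\mid x)\big(\mathbb E_p\hat f_\tau-\mathbb E_pY_\tau\big).\tag{2}$$

In a context $z$ of the true model, $\mathbb E_z\bar g_\tau=f_\tau(z)$. Induction using (2) gives
$$\mathbb E_z\hat f_\tau=f_\tau(z),\qquad\mathbb E_zY_\tau=0.\tag{3}$$
In particular, $\mathbb E\hat V=V^\pi_\theta$.

In a context $z$ of $\theta'$, let $e_\tau$ be the probability of $\tau$ under $\pi$, minus $\mathbb E'_z\hat f_\tau$. It is zero at length one, and (2) gives $e_{\tau s'}=p(s'\mid x)(e_\tau+\mathbb E'_zY_\tau)$. So for every $h$,
$$\sum_{|\tau|=h}|e_\tau|\le\eta_z,\qquad\text{where }\eta_z=\sum_{|\tau|<H}|\mathbb E'_zY_\tau|.$$
If $w'$ denotes the weights of $\theta'$, it follows that
$$|\mathbb E'\hat V-V^\pi_{\theta'}|\le H\sum_zw'_z\eta_z.\tag{4}$$

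**Step 3: pointwise bounds.** Let $\hat f^0_\tau$ be the product of the $\hat p$'s along $\tau$, and let $\hat q(x)=\sum_{\tau\in\mathcal T^\pi_x}\hat f^0_\tau$. Put $\Phi=\sum_xI_x\phi_x\le H-1$. Here and below, sums over $x$ range over steps $h<H$.

Lemma B.4(ii) gives $\sum_{\tau\in\mathcal T^\pi_x}\sum_{s'}|\bar g_{\tau,s'}|\le B\phi_x$. Since $\hat p(\cdot\mid x)$ has total mass at most one, induction gives
$$\sum_{|\tau|=h}\hat f^0_\tau\le1,\qquad\sum_{|\tau|=h}|\hat f_\tau-\hat f^0_\tau|\le B\Phi.$$
Hence, for all records,
$$|\hat V|\le H^2B,\qquad\Lambda\le\sum_xI_x\hat q(x)+HB\Phi\le2H^2B\le\Gamma.\tag{5}$$

**Step 4: the residuals have size $1/m$.** Fix a context $z$ of the true model. Let $\mu_x$ be the probability that a given agent visits $x$, and let $q(x)$ be the probability that $\pi$ visits $x$. Lemma B.4(ii)–(iii) gives $q(x)\le B\mu_x$.

Binomial probabilities are at most one, so for every $\mu\in[0,1]$,
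$$\mu(1-\mu)^n\le\frac1{n+1},\qquad\mu^2(1-\mu)^n\le\frac2{(n+1)^2}.\tag{6}$$
The variable $I_x$ is independent of $\phi_x$ and has mean $(1-\mu_x)^n$. Therefore
$$\mathbb E_z(I_x\phi_x)^2\le(1-\mu_x)^n\Big(\mu_x^2+\frac{\mu_x}{n+1}\Big)\le\frac3{(n+1)^2}.\tag{7}$$

We claim that
$$\mathbb E_z\hat q(x)^2\le q(x)^2+\frac{2HB}{n+1}\,q(x).\tag{8}$$
Let $n_y$ be the number of agents of $G_i$ who visit the triple $y=(i,s,a)$. Consider a walker that follows $\pi$. At $y$, it copies the next state of a uniformly chosen one of these $n_y$ agents. If $n_y=0$, it draws a new transition from $p^z$. Given the records, it reaches $x$ with probability at least $\hat q(x)$. So $\mathbb E_z\hat q(x)^2$ is at most the probability that two walkers, independent given the records, both reach $x$.

Condition on the step-$i$ triple of every agent of $G_i$, for all $i\ge1$. These agents' next states are then independent draws from $p^z$. At each step, the two walkers therefore make independent moves from $p^z$, unless they choose the same agent. Call this a collision. When both are at $y$ and $n_y\ge1$, it has probability $1/n_y$.

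We may thus couple the walkers with two independent trajectories of $\pi$, which are also independent of the counts $n_y$. The first walker follows the first trajectory throughout. The second follows the second trajectory until the first collision. A union bound over the location of that collision gives
$$\mathbb E_z\hat q(x)^2\le q(x)^2+\sum_{y\text{ at a step before }x}\Pr\nolimits_z[\pi\text{ visits }y\text{ and }x]\;q(y)\;\mathbb E_z\frac{\mathbb I\{n_y\ge1\}}{\max\{n_y,1\}}.$$
If $\mu_y=0$, then $q(y)=0$. Otherwise $n_y\sim\mathrm{Bin}(n,\mu_y)$, so the last expectation is at most
$$2\,\mathbb E_z\frac1{n_y+1}\le\frac2{(n+1)\mu_y}.$$
Since $q(y)\le B\mu_y$ and a trajectory visits $H$ triples, (8) follows.

The variable $I_x$ is independent of $\hat q(x)$, so (6) and (8) give
$$\mathbb E_z(I_x\hat q(x))^2\le\frac{2B^2+2HB^2}{(n+1)^2}\le\frac{4HB^2}{(n+1)^2}.$$
Combining this with (5), (7) and Minkowski's inequality,
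$$\sqrt{\mathbb E_z\Lambda^2}\le\frac{HSA\,(2\sqrt H B+\sqrt3\,HB)}{n+1}\le\frac\Gamma m.\tag{9}$$

**Step 5: testing with both halves.** Fix a context $z'$ of $\theta'$, and let
$$T=\sum_{|\tau|<H}\mathrm{sign}(\mathbb E'_{z'}Y_\tau)\,Y_\tau.$$
Then $|T|\le\Lambda$ and $\mathbb E'_{z'}T=\eta_{z'}$. Compute $T$ on two disjoint halves of the team, and let $F$ be the product of the two results. In either model, the two results are independent and identically distributed given the context. By (3), (5) and (9),
$$\mathbb EF=0,\qquad\mathbb EF^2\le(\Gamma/m)^4,\qquad|F|\le\Gamma^2.$$
In the other model,
$$\mathbb E'F=\sum_zw'_z(\mathbb E'_zT)^2\ge w'_{z'}\eta_{z'}^2.$$

Now use the identity
$$P'-P=2\sqrt P\big(\sqrt{P'}-\sqrt P\big)+\big(\sqrt{P'}-\sqrt P\big)^2.$$
Summing it against $F$ and applying Cauchy–Schwarz gives
$$w'_{z'}\eta_{z'}^2\le\mathbb E'F-\mathbb EF\le2D\sqrt{\mathbb EF^2}+\Gamma^2D^2\le\Gamma^2\Big(\frac{2D}{m^2}+D^2\Big).$$
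This holds for every $z'$, and $\sum_{z'}\sqrt{w'_{z'}}\le\sqrt L$. Hence
$$\sum_{z'}w'_{z'}\eta_{z'}\le\sqrt L\,\Gamma\Big(\frac{\sqrt{2D}}m+D\Big).$$

Finally, (5) and $\|P-P'\|_1\le2D$ give $|\mathbb E\hat V-\mathbb E'\hat V|\le2H^2BD\le\Gamma D$. Together with $\mathbb E\hat V=V^\pi_\theta$ and (4), this yields
$$|V^\pi_{\theta'}-V^\pi_\theta|\le\Gamma D+H\sqrt L\,\Gamma\Big(\frac{\sqrt{2D}}m+D\Big)\le C\Big(D+\frac{\sqrt D}m\Big).\qquad∎$$

### B.4 Auxiliary lemmas

**Lemma B.3.** *Let $\theta\in\Theta$. If, for every $i\le j$, the set $\{\pi_1,\dots,\pi_{i-1}\}$ does not span $\pi_i$, then $j\le J$.*

*Proof.* Every vector of $U_x(\Psi)$ lies in $[-1,1]^L$, and its entries are multiples of $M^{-H}$. The Gram determinant of $d$ linearly independent such vectors is a positive integer multiple of $M^{-2Hd}$. Together with Hadamard's inequality, this gives
$$M^{-HL}\le\mathrm{vol}_x(\Psi)\le L^{L/2}.$$
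For a fixed $x$, the dimension grows at most $L$ times. While it stays at a value in $[L]$, the volume never decreases and can double at most $HL\log_2(LM)$ times. Each $\pi_i$ causes one of these two changes at some triple. Hence
$$j\le HSA\big(L+HL^2\log_2(LM)\big)\le J.\qquad∎$$

**Lemma B.4.** *Suppose that $\Psi$ spans $\pi$ and $|\Psi|\le J$. For every $x=(h,s,a)$, there are functions $(g_\tau)_{\tau\in\mathcal T^\pi_x}$ of one record such that:*

*(i) $g_\tau$ depends only on the drawn policy and the trajectory up to $(s_h,a_h)$;*

*(ii) $\sum_{\tau\in\mathcal T^\pi_x}|g_\tau|\le B\cdot\mathbb I\{\text{the trajectory visits }x\}$;*

*(iii) $\mathbb E_zg_\tau=f_\tau(z)$ in every context $z$ of the true model.*

*Proof.* Let $u_1,\dots,u_d\in U_x(\Psi)$ attain $\mathrm{vol}_x(\Psi)$. Since the dimension does not grow, every $u\in U_x(\{\pi\})$ has a unique expansion $u=\sum_i\alpha_i(u)u_i$, with $\alpha_i$ linear. Replacing $u_i$ by $u$ multiplies the volume by $|\alpha_i(u)|$, so $|\alpha_i(u)|\le2$. Applying this to $u=\sum_\tau\mathrm{sign}(\alpha_i(f_\tau))f_\tau$ gives
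$$\sum_{\tau\in\mathcal T^\pi_x}|\alpha_i(f_\tau)|\le2.$$

Write $u_i=\sum_{\tau\in\mathcal T^{\psi_i}_x}\varsigma^i_\tau f_\tau$ with $\psi_i\in\Psi$, and define
$$\gamma_i=|\Psi|\cdot\mathbb I\{\text{the drawn policy is }\psi_i\}\sum_{\tau\in\mathcal T^{\psi_i}_x}\varsigma^i_\tau\,\mathbb I\{\text{the trajectory begins with }\tau\}.$$
Then $\mathbb E_z\gamma_i=u_i(z)$ and $|\gamma_i|\le J\cdot\mathbb I\{\text{the trajectory visits }x\}$. Since $d\le L$ and $B=2LJ$, the functions $g_\tau=\sum_i\alpha_i(f_\tau)\gamma_i$ have all three properties. ∎
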